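# Spectral Sparsification of Join-Distinct Results over Update Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The duplicate-free result of a join, $\pi_{A,C}(R(A,B)\bowtie S(B,C))$, is a graph. Examples are the hosts that contact a common server and the vertex pairs within distance two in a network. This graph can have quadratically more edges than $R$ and $S$ have tuples, and one update can change linearly many of them. Known synopses estimate its size or its degrees.

We show that the *entire graph* can be approximated at about the cost of reading the input. From $N$ tuples we compute, in expected time $O(\epsilon^{-2}N\log^3N)$, a weighted subset of the result that is a $(1\pm\epsilon)$ spectral sparsifier with high probability. It therefore preserves every degree, cut and effective resistance. For streams that do not depend on our random choices, the sparsifier can be maintained in near-linear space and $\epsilon^{-2}\,\mathrm{polylog}\,N$ time per update. This time is worst-case for symmetric self-joins, including the square of an undirected graph, under arbitrary insertions and deletions. It is amortized for all two-way joins over insert-only streams and sliding windows. We prove that linear space is necessary, and that such update times are impossible for unrestricted two-way joins and for the cube of a graph. The static result extends to star joins of any fixed number of relations.

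## 1. INTRODUCTION

Many graphs are never stored, and exist only as the answer to a query. A network monitor sees (host, server) records, while its analyst wants the graph that links two hosts when they share a server. The defining query is a join followed by a projection with duplicate elimination or, equivalently, a Boolean matrix product.

Ganguly, Garofalakis, Kumar and Rastogi [11] called this query `Join-Distinct` and studied its cardinality over streams of insertions and deletions. They also pointed to two further uses: estimating the selectivity of predicates on the result, and counting the vertex pairs at distance two in a changing graph. Their central idea was a *composable* hash function, which hashes a pair by adding the hash values of its components.

Behind these tasks lies a broader question. Can one maintain a small weighted sample that stands in for the whole result, without ever forming that result? For graphs, the standard notion of such a sample is a *spectral sparsifier*. It answers exponentially many counting queries at once, and cut, flow and clustering algorithms can be run on it directly.

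Duplicate elimination defeats the obvious approaches. Sampling separately within each join key overweights pairs that share many keys. A fully random hash of pairs treats all occurrences of a pair consistently, but the selected pairs cannot be found without listing the join. Min-hashing is both consistent and fast, but on a complete bipartite result every $A$-value selects the same few $C$-values and the rest become isolated.

**Prior Work.** Cohen's size-estimation framework [7] approximates the number of result pairs, and the number at each value, in near-linear time. The closest work to our algorithm is that of Amossen, Campagna and Pagh [3]. They estimate the result size by listing, key by key, the pairs with a small additive hash value, and we borrow their listing method. Exact algorithms for sparse products [1] must pay for the output, which can have size $\Theta(N^2)$. Becchetti et al. [4] maintain approximate two-hop neighborhood sizes under edge insertions, with guarantees for random insertion orders or under conditions on short cycles.

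Spielman and Srivastava [17] sparsify an explicit graph by sampling edges independently according to effective resistance. Abraham et al. [2] maintain sparsifiers under updates to single edges. Near-linear-time or almost-linear-time methods are also known for implicit *sums* of cliques, bicliques and walks [5, 6, 16], and our resistance bound follows that line of work. Those graphs count a pair once per witness, so duplicates never have to be removed. Pairwise independence, the property sought in [11], is not enough for sparsification in general [10]. Selecting edges through vertex hashes has also been used to count triangles [15].

To the best of our knowledge, no near-linear-time algorithm was known that outputs even a cut sparsifier of a Boolean product. We take the idea of additive composition from [11] and use none of its analysis.

**Our Contributions.** All guarantees hold with high probability, for inputs that are independent of our random choices.

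- **Composable Hashing Preserves Spectra.** In any weighted graph, resistance sampling still works when the independent coin of each edge $\{u,v\}$ is replaced by $h(u)+h(v) \bmod 1$, averaged over $O(\epsilon^{-2}\log^2N)$ functions $h$ (Theorem 3.1).

- **Join-Distinct Sparsification in Near-Linear Time.** We sparsify the result of any two-way join in expected time $O(\epsilon^{-2}N\log^3N)$ (Theorem 4.3). One sample works simultaneously for every nondecreasing concave weighting of the number of witnesses, from set semantics to bag semantics.

- **Maintenance over Update Streams.** An update costs $\epsilon^{-2}\,\mathrm{polylog}\,N$ times one plus the imbalance of its join key (Theorem 4.4). This gives polylogarithmic worst-case time for symmetric self-joins and polylogarithmic amortized time over sliding windows. In particular, all two-hop neighborhood sizes of a fully dynamic undirected graph can be kept within $1\pm\epsilon$.

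- **Lower Bounds.** Linear space and the imbalance factor are both necessary, and distance two cannot be replaced by distance three (Theorem 4.6).

Section 5 extends the static result to star joins. Chains of three or more relations remain open.

## 2. PRELIMINARIES

### 2.1 Stream Model and Problem Formulation

The relations $R(A,B)$ and $S(B,C)$ start empty, and each update inserts or deletes one copy of a tuple. A tuple is *present* if its frequency is positive. Until Section 5, only presence matters. Let $N$ be a known bound on the number of tuples present at any time.

We call the $B$-values *keys*, and let $V$ be the set of $A$- and $C$-values present, so that $|V|\le N$. The two domains may be disjoint or may overlap. For a key $b$, put
$$A_b=\{a:(a,b)\in R\},\qquad C_b=\{c:(b,c)\in S\},\qquad s_b=\min\{|A_b|,|C_b|\}.$$
Key $b$ *witnesses* a pair $e=\{u,v\}$, $u\ne v$, if $(u,v)$ or $(v,u)$ lies in $A_b\times C_b$. Let $t_e$ be the number of witnesses of $e$.

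A function $f$ is *admissible* if it is nondecreasing and concave with $f(0)=0$. The graph $G_f$ gives the pair $e$ weight $f(t_e)$. The `Join-Distinct` result is the case $f(t)=\min\{t,1\}$. Other examples are $\log(1+t)$, $\sqrt t$ and $t$.

The join is a *symmetric self-join* if $A_b=C_b$ for every $b$. If this set is the closed neighborhood of $b$ in an undirected graph, the result is the *square* of that graph, which links all pairs at distance at most two.

For $e=\{u,v\}$, let $L_e$ be the symmetric matrix with $x^TL_ex=(x_u-x_v)^2$. A graph with weights $w_e$ has Laplacian $L=\sum_e w_eL_e$. We write $X\preceq Y$ when $Y-X$ is positive semidefinite. An *$\epsilon$-sparsifier* is a nonnegatively reweighted subgraph whose Laplacian $\hat L$ satisfies
$$(1-\epsilon)L\preceq\hat L\preceq(1+\epsilon)L .$$

We assume $1/N\le\epsilon\le1/2$, and that the stream is fixed before our random choices are made. "With high probability" (w.h.p.) means with probability at least $1-N^{-c}$, for any prescribed constant $c$. A guarantee for one moment therefore holds throughout any stream of polynomial length.

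### 2.2 Matrix Tail Bounds

We use the matrix Chernoff and Bernstein inequalities in the following form. All norms are spectral norms.

**Theorem 2.1** ([18]). *Let $X_i$ be independent random $d\times d$ matrices with $0\preceq X_i\preceq\Lambda I$ and $\|\sum_i\mathbf EX_i\|\le\mu$.*

*(a) If $t\ge6\mu$, then $\Pr[\|\sum_iX_i\|\ge t]\le d\,2^{-t/\Lambda}$.*

*(b) If $0<t\le\mu$, then $\Pr[\|\sum_i(X_i-\mathbf EX_i)\|\ge t]\le2d\exp(-t^2/(3\Lambda\mu))$.*

Part (b) is Bernstein's inequality with the variance bound $\sum_i\mathbf EX_i^2\preceq\Lambda\mu I$.

## 3. SYNOPSIS STRUCTURE AND SPARSIFICATION ALGORITHM

### 3.1 Our Synopsis: Band Samples

The synopsis has $K=\Theta(\epsilon^{-2}\log^2N)$ independent repetitions. Repetition $r$ gives every value $u$ an independent uniform point $h_r(u)$ on the circle $\mathbb R/\mathbb Z$. The pair $e=\{u,v\}$ receives the composed value
$$z_r(e)=h_r(u)+h_r(v)\bmod1\ \in(0,1].$$
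For $z>0$, define
$$\nu_e(z)=\#\{b:\ b\text{ witnesses }e\text{ and }z\le1/s_b\}.$$
A *band sample* stores the two counters $\nu_e(z_r(e))$ and $\nu_e(2z_r(e))$ for every $(r,e)$ whose first counter is nonzero.

Given an admissible $f$, the weight of $e$ in our sparsifier is
$$\hat w_e=\frac1K\sum_{r=1}^KW_e(z_r(e)),\qquad W_e(z)=\frac{f(\nu_e(z))-f(\nu_e(2z))}{z\ln2}.\tag{1}$$
Under set semantics this has a simple meaning. If $s$ is the least $s_b$ among the witnesses of $e$, then $e$ is kept when its hash value lies in the band $(1/(2s),1/s]$.

The weight in (1) is scaled by the hash value, and not by the size of a key. When a key grows or shrinks, its other pairs therefore keep their weights, except for the few that cross an end of the band.

We describe hash values as real numbers. Keeping $O(\log N)$ bits changes no comparison w.h.p. It changes a nonzero weight only by a factor $1\pm N^{-c}$, because such a weight has $z>1/(2N)$.

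**Maintenance.** Fix a repetition and a key $b$, and let $\kappa=\Theta(\log N)$. We keep $A_b$ and $C_b$ in balanced search trees, ordered by hash value and supporting rank queries.

Each $a\in A_b$ *nominates* the $\kappa$ values $c\in C_b$ with the smallest $z(a,c)$, or all of $C_b$ if it has fewer. These are the successors of $-h(a)$ on the circle. Each $c\in C_b$ likewise nominates $\kappa$ values of $A_b$. A third tree $D_b$, ordered by $z$, holds each nominated pair of distinct values once, with its number of nominations. Key $b$ contributes to the counters of the pairs in $D_b$ according to the thresholds $1/s_b$ and $1/(2s_b)$.

When $a$ enters or leaves $A_b$, we take three steps and adjust the affected counters after each. Updates to $C_b$ are symmetric.

1. Add or remove the nominations made by $a$.
2. Find the values $c$ that nominate $a$ when $a$ is present. They are those for which $-h(c)$ lies on the arc from the $\kappa$-th predecessor of $h(a)$ in $A_b$ to $h(a)$. If $|A_b|\le\kappa$, this arc is the whole circle. Each such $c$ gains at most one nominee and loses at most one.
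3. If $s_b$ has changed, use range queries on $D_b$ to find the pairs between the old and new thresholds.

The counters depend only on the current relations and the hash values. As in [11], deleted tuples leave no trace.

### 3.2 The Sparsification Algorithm

For static relations, the sample can be built directly, as in Figure 1. The values listed in Step 5 form a circular interval of the sorted list, as in [3].

```
procedure BandSample(R, S, ε)
Output: the nonzero counters; weights are then given by (1).
1. for r := 1 to K do
2.    draw h_r(u) for every value u
3.    for each key b with s_b ≥ 1 do
4.       sort C_b by h_r
5.       for each a in A_b, list all c ≠ a in C_b with z_r(a,c) ≤ 1/s_b
6.       for each distinct unordered pair e listed for b do
7.          increment the first counter of (r,e)
8.          if z_r(e) ≤ 1/(2 s_b) then increment its second counter
```

**Figure 1: Building a Band Sample.**

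The sampled edges are strongly dependent. On a complete bipartite graph, one repetition gives a thin ring-like graph that looks nothing like the original. The next theorem shows that averaging a few repetitions is enough, in every graph.

**Theorem 3.1.** *Let $G$ be a graph on at most $N$ vertices, with nonnegative weights $w_e$ and Laplacian $L$, and let $1\le\rho\le N$. For each edge, let $W_e:(0,1]\to[0,\infty)$ satisfy*
$$\int_0^1W_e(z)\,dz=w_e\qquad\text{and}\qquad W_e(z)L_e\preceq\rho L\ \text{ for all }z .$$
*Put $\hat w_e=K^{-1}\sum_rW_e(z_r(e))$, where $K=\lceil c_0\rho\,\epsilon^{-2}\log^2N\rceil$ for a large constant $c_0$. Then for any fixed edge set $F$, w.h.p.,*
$$-\epsilon L\ \preceq\ \sum_{e\in F}(\hat w_e-w_e)L_e\ \preceq\ \epsilon L.\tag{2}$$

Resistance sampling is the case $\rho=1$ and $W_e(z)=(w_e/p_e)\mathbf 1[z\le p_e]$, where $p_e$ is $w_e$ times the effective resistance of $e$.

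**Proof.** Work on the range of $L$ and put $M_e=L^{-1/2}L_eL^{-1/2}$. Then $\sum_ew_eM_e=I$ and $W_e(z)M_e\preceq\rho I$. We must bound the norm of $\sum_{e\in F}(\hat w_e-w_e)M_e$.

Suppose first that every edge of $F$ has exactly one endpoint in a set $U$. We prove the bound $\epsilon/2$ in this case by revealing the hash values in two stages. For $v\notin U$ and a point $y$ of the circle, let
$$Y_{v,r}(y)=\sum_{u\in U:\ \{u,v\}\in F}W_{uv}(h_r(u)+y)\,M_{uv},$$
with arguments taken modulo 1. Then $\sum_{e\in F}\hat w_eM_e=K^{-1}\sum_{v,r}Y_{v,r}(h_r(v))$.

*Stage 1: the values on $U$.* Let $\beta=N^{-c_1}$ for a large constant $c_1$, and let $\Lambda=\rho\log_2(N/\beta^2)$. For fixed $y$, the terms of $Y_{v,r}(y)$ are independent and have norm at most $\rho$. Their expectations sum to at most $I$. By Theorem 2.1(a),
$$\Pr[\|Y_{v,r}(y)\|>\Lambda]\le\beta^2 .$$
Let $q_{v,r}$ be the measure of the set of $y$ with $\|Y_{v,r}(y)\|>\Lambda$. Then $\mathbf Eq_{v,r}\le\beta^2$. By Markov's inequality, all $q_{v,r}$ are at most $\beta$, except with probability $NK\beta$. Fix hash values on $U$ with this property.

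*Stage 2: the values outside $U$.* The matrices $Y_{v,r}=Y_{v,r}(h_r(v))$ are now independent. For any fixed $h_r(u)$, the point $h_r(u)+h_r(v)$ is uniform. Hence the first stage has introduced no bias:
$$K^{-1}\sum_{v,r}\mathbf EY_{v,r}=\sum_{e\in F}w_eM_e\preceq I .$$
Let $Y'_{v,r}$ equal $Y_{v,r}$ if its norm is at most $\Lambda$, and zero otherwise. Except with probability $NK\beta$, this truncation changes nothing. Since $\|Y_{v,r}\|\le N\rho$ always, it lowers the displayed expectation by a matrix of norm at most $N^2\rho\beta\le\epsilon/4$.

By Theorem 2.1(b), $K^{-1}\sum_{v,r}Y'_{v,r}$ is within $\epsilon/4$ of its expectation, except with probability $2N\exp(-\epsilon^2K/(48\Lambda))$. Because $\Lambda=O(\rho\log N)$, suitable constants make all these failure probabilities as small as required.

*General $F$.* We use a standard decoupling step [9]. Label the vertices by distinct vectors of $\mathbb F_2^\ell$, with $2^\ell\le2N$. Consider the at most $4N$ sets
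$$U_{\xi,\gamma}=\{u:\langle\xi,u\rangle=\gamma\},\qquad \xi\in\mathbb F_2^\ell,\ \gamma\in\mathbb F_2.\tag{3}$$
For $u\ne v$, exactly a quarter of the choices of $(\xi,\gamma)$ put $u$ inside and $v$ outside. Each edge therefore crosses half of these cuts. The error matrix of $F$ is twice the average of the error matrices of its crossing subsets. W.h.p. all of those have norm at most $\epsilon/2$, and (2) follows. ∎

## 4. ANALYSIS

### 4.1 Accuracy

Fix an admissible $f$, and let $L$ be the Laplacian of $G_f$. We check the two hypotheses of Theorem 3.1 for the weights in (1).

**Lemma 4.1.** *$W_e\ge0$ and $\int_0^1W_e(z)\,dz=f(t_e)$.*

**Proof.** List the sizes $s_b$ of the witnesses of $e$ as $1\le s_1\le\dots\le s_{t_e}$. Then $\nu_e(z)\ge i$ exactly when $z\le1/s_i$. Therefore
$$W_e(z)=\sum_{i=1}^{t_e}\bigl(f(i)-f(i-1)\bigr)\,\frac{\mathbf 1[\,1/(2s_i)<z\le1/s_i\,]}{z\ln2}.$$
Each fraction integrates to 1, and the nonnegative coefficients sum to $f(t_e)$. ∎

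A pair can receive a large weight only if it lies in a large biclique. The next lemma shows that the biclique pays for this weight, however the keys overlap.

**Lemma 4.2.** *$W_e(z)L_e\preceq35L$ for every $e$ and $z$.*

**Proof.** Let $L_b$ be the Laplacian of the unweighted graph of pairs witnessed by $b$. Suppose $e=\{u,v\}$ with $u\in A_b$ and $v\in C_b$. For all $a\in A_b$ and $c\in C_b$,
$$(x_u-x_v)^2\le3\bigl[(x_u-x_c)^2+(x_c-x_a)^2+(x_a-x_v)^2\bigr].$$
Average over $a$ and $c$. An unordered pair occurs at most twice in $A_b\times C_b$, so
$$L_e\preceq3\Bigl(\frac1{|C_b|}+\frac2{|A_b||C_b|}+\frac1{|A_b|}\Bigr)L_b\preceq\frac{12}{s_b}L_b.\tag{4}$$

Let $T$ be the set of witnesses of $e$ with $1/(2z)<s_b\le1/z$, and let $t=|T|=\nu_e(z)-\nu_e(2z)$. If $t=0$, then $W_e(z)=0$. Otherwise, subadditivity of $f$ gives $W_e(z)\le f(t)/(z\ln2)$, and summing (4) over $T$ gives
$$tL_e\preceq24z\sum_{b\in T}L_b .$$
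A pair witnessed by exactly $j\le t$ keys of $T$ has weight at least $f(j)$ in $G_f$. By concavity, $f(j)\ge jf(t)/t$. Hence
$$\frac{f(t)}t\sum_{b\in T}L_b\preceq L .$$
The last two displays give $f(t)L_e\preceq24zL$, and $24/\ln2<35$. ∎

**Theorem 4.3.** *For any two relations with at most $N$ tuples in total,* BandSample *runs in expected time $O(\epsilon^{-2}N\log^3N)$ and returns $O(\epsilon^{-2}N\log^2N)$ result pairs in expectation. W.h.p., the weights (1) form an $\epsilon$-sparsifier of $G_f$ for all admissible $f$ simultaneously. More generally, (2) holds w.h.p. for any set $F$ of pairs that is independent of the hash values.*

**Proof.** In one repetition, key $b$ lists at most $|A_b||C_b|/s_b=\max\{|A_b|,|C_b|\}$ pairs in expectation. These numbers sum to at most $N$. Sorting, searching and dictionary operations add a factor $O(\log N)$.

By the two lemmas, Theorem 3.1 applies with $\rho=35$ to each function $\min\{t,j\}$, $1\le j\le N$. Take a union bound over $j$. On $\{0,\dots,N\}$, every admissible $f$ is a nonnegative combination of these functions, a decomposition also used in [8]. Both $w_e$ and $\hat w_e$ are linear in $f$, so (2) holds for every admissible $f$. ∎

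### 4.2 Update-Time Analysis

Suppose an update adds $a$ to $A_b$ or removes it. Its *imbalance* is $\lambda=|C_b|/|A_b|$, where $A_b$ is measured with $a$ included. The definition for $C_b$ is symmetric. An update that changes no tuple's presence has $\lambda=0$.

**Theorem 4.4.** *The structure of Section 3.1 uses $O(\epsilon^{-2}N\log^3N)$ words. At any given moment, w.h.p., its counters are those of* BandSample. *An update of imbalance $\lambda$ takes time $O((1+\lambda)\,\epsilon^{-2}\log^5N)$ w.h.p. For a fixed $f$ that can be evaluated in constant time, this includes maintaining all weights $\hat w_e$ and all weighted degrees.*

**Proof.** Each repetition has at most $\kappa N$ nominations, which gives the space bound. Fix a repetition.

Let $X$ be any of the sets $A_b$, $C_b$. W.h.p., every arc of length $\ell$ contains
$$\text{at most }O(\ell|X|+\log N)\quad\text{and at least }\ \Omega(\ell|X|)-O(\log N)\tag{5}$$
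points of $h(X)$. This is trivial if $|X|=O(\log N)$. Otherwise, cut the circle into cells of length $\Theta(\log N/|X|)$ and apply the Chernoff bound to each cell. We choose $\kappa$ so that (5) allows at most $\kappa$ points on an arc of length $1/|X|$.

*Correctness.* Suppose $s_b=|C_b|$; the other case is symmetric. For any $a$, the values $c$ with $z(a,c)\le1/s_b$ lie on an arc of length $1/|C_b|$. There are at most $\kappa$ of them, so $a$ nominates them all. Thus $D_b$ contains every pair to which $b$ should contribute.

*Time.* Write $A$ and $C$ for the two sets of the updated key, with $a\in A$. Each changed nomination or reported pair costs $O(\log N)$ time, so it suffices to count them.

Step 1 changes at most $\kappa$ nominations. The arc in Step 2 contains at most $\kappa+1$ points of $h(A)$, so by (5) its length is $O(\kappa/|A|)$. Applying (5) to $C$ shows that $O(\kappa(1+\lambda))$ values $c$ are affected.

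Step 3 is needed only if $s=|A|\le|C|$. If $s=1$, every pair of the key contains $a$ and has already been handled. If $s\ge2$, each threshold moves across a fixed interval $J$ of length at most
$$\frac1{s(s-1)}\le\min\Bigl\{\frac1s,\frac2{s^2}\Bigr\}.$$
Fix a set $U$ from (3), and count the pairs $(a',c)\in(A\cap U)\times(C\setminus U)$ with $z(a',c)\in J$. Condition on the hash values in $U$. W.h.p., no arc of length $1/s$ holds more than $\kappa$ points of $h(A\cap U)$. The contributions of the values $c$ are then independent, lie in $[0,\kappa]$, and have total mean at most $2\lambda$. By Theorem 2.1(a) with $d=1$, their sum is $O(\lambda+\log^2N)$ w.h.p. The number of all ordered pairs of distinct values with hash in $J$ is four times the average of these counts over $U$.

One repetition therefore takes time $O((1+\lambda)\log^3N)$, and there are $K$ repetitions. ∎

A stream is a *sliding-window stream* if every deletion removes the oldest copy currently in $R\cup S$. Insert-only streams are a special case.

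**Corollary 4.5.** *W.h.p., over a stream of polynomial length, an $\epsilon$-sparsifier of the* `Join-Distinct` *result can be maintained*

*(a) in worst-case time $O(\epsilon^{-2}\log^5N)$ per update, for a symmetric self-join or the square of an undirected graph, under arbitrary insertions and deletions;*

*(b) in amortized time $O(\epsilon^{-2}\log^6N)$ per update, for any two-way join over a sliding-window stream.*

**Proof.** For (a), apply each change to $A_b$ and then to $C_b$. Their sizes differ by at most one, so $\lambda\le2$. An edge update changes two closed neighborhoods by one element each.

For (b), pay for the imbalance of a change to $A_b$ by charging $1/|A_b|$ to one current copy of each tuple $(b,c)$. Fix such a copy $g$.

A value that enters $A_b$ during the life of $g$ has a copy younger than $g$, and so it stays while $g$ lives. The $j$-th such entry therefore has $|A_b|\ge j$.

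A value that leaves $A_b$ during the life of $g$ loses a copy older than $g$, so it has been present since $g$ arrived. These values are distinct, and the $j$-th last departure has $|A_b|\ge j$.

Thus $g$ is charged at most $2\sum_{j\le N}1/j=O(\log N)$. Changes to $C_b$ are symmetric. ∎

### 4.3 Further Discussion and Lower Bounds

We spell out what the sparsifier provides under set semantics. Taking $x$ to be the indicator of one value gives its number of distinct partners within $1\pm\epsilon$. For the square of a graph, this is the size of its two-hop neighborhood. Indicators of sets give all cuts.

Suppose the domains are disjoint, and let $m(X,Y)$ count the result pairs in $X\times Y$. Then $m(X,Y)=-\mathbf 1_X^TL\mathbf 1_Y$, so the sample's estimate satisfies
$$|\hat m(X,Y)-m(X,Y)|\le\epsilon\sqrt{m(X,\cdot)\,m(\cdot,Y)},$$
where a dot stands for the whole domain. This holds for all selection predicates $X$ and $Y$ at once, even if they are chosen after inspecting the sample.

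Applying [17] to the sample reduces it to $O(\epsilon^{-2}|V|\log|V|)$ edges in near-linear time. Any near-linear-time algorithm for cut values, flow values or effective resistances can then be run on it, with an additional error factor $1\pm O(\epsilon)$.

Our structure uses near-linear space, and its update time depends on the imbalance. The following theorem, proved in Appendix A, shows that neither feature can be removed.

**Theorem 4.6.** *Let $\epsilon=1/2$.*

*(a) A one-pass algorithm that estimates the degree of a queried value in a symmetric self-join within $1\pm\epsilon$, with probability $2/3$, needs $\Omega(N)$ bits. This holds even without deletions.*

*(b) For all $1\le s\le m$, there is an insertion of imbalance $m/s$ that forces every $\epsilon$-sparsifier to gain at least $m/(3s)$ edges. It can be undone and repeated indefinitely.*

*(c) One edge insertion in an $n$-vertex graph can force every $\epsilon$-sparsifier of its cube to gain $\Omega(n)$ edges. Under the Online Matrix-Vector (OMv) conjecture [12], no fully dynamic structure estimates three-hop neighborhood sizes within $1\pm\epsilon$ w.h.p. in amortized time $O(n^{1-\gamma})$ per update and query, for any $\gamma>0$.*

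## 5. EXTENSIONS

**Arbitrary Updates to Unbalanced Joins.** Theorem 4.6(b) can be avoided by weakening the error bound. With disjoint domains, maintain the symmetric structure on the sets $A_b\cup C_b$, and let $F$ consist of the pairs with one value in each domain. By (2), this approximates the Laplacian of the join within $\pm\epsilon L'$. Here $L'$ is the Laplacian of the join together with the symmetric self-joins of $R$ and $S$. The update time is that of Corollary 4.5(a).

**Tuple Frequencies.** Suppose the domains are disjoint, the frequencies are integers bounded by $M$, and $t_{ac}=\sum_bR(a,b)S(b,c)$. For a fixed admissible $f$, the static result still holds with $N$ replaced by $O(N\log(2M))$. Thus an entrywise concave function of a nonnegative integer matrix product can be sparsified in near-linear time.

To see this, split each key according to the dyadic classes of the two frequencies. Each new key $b$ has a number $\omega_b$ such that it contributes between $\omega_b$ and $4\omega_b$ to every pair it witnesses. Let $\nu_e(z)$ sum these contributions instead of counting keys. Lemma 4.1 holds with partial sums of contributions in place of the integers $i$.

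In Lemma 4.2, let $t$ be the total contribution of $T$ to $e$, so that $t/4\le\sum_{b\in T}\omega_b\le t$. The two displays become
$$\tfrac t4L_e\preceq24z\sum_{b\in T}\omega_bL_b,\qquad \tfrac{f(t)}t\sum_{b\in T}\omega_bL_b\preceq L .$$
Theorem 3.1 then applies with $\rho=140$.

**Star Joins.** Consider $Q=\pi_{A_1,\dots,A_k}(R_1(A_1,B)\bowtie\dots\bowtie R_k(A_k,B))$, with disjoint domains. The result is a union of boxes $X_b^1\times\dots\times X_b^k$ and can have $\Theta(N^k)$ tuples.

**Theorem 5.1.** *Fix $k\ge2$. In expected time $\epsilon^{-2}N\log^{O(k)}N$, one can compute a subset of $Q$ with nonnegative weights $\hat w_t$ such that, w.h.p., for all $x\in\mathbb R^V$,*
$$\sum_t\hat w_t\,(x_{t_1}+\dots+x_{t_k})^2=(1\pm\epsilon)\sum_{t\in Q}(x_{t_1}+\dots+x_{t_k})^2 .$$

The sample thus preserves the squared loss of every additive model over the distinct tuples. For $k=2$, negating $x$ on one domain gives the sparsifier guarantee.

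**Proof.** Let $v_t$ be the indicator vector of the $k$ values in $t$. Put $\Sigma=\sum_{t\in Q}v_tv_t^T$ and, on its range, $M_t=\Sigma^{-1/2}v_tv_t^T\Sigma^{-1/2}$.

*Sampling.* Ignore keys with an empty side. The *shape* of a key consists of the index $i$ of a largest side, called the *hub*, and for each $j\ne i$ the largest power of two $s_j\le|X_b^j|$. The *rate* of this shape $\sigma$ is $p_\sigma=\prod_{j\ne i}s_j^{-1}$. There are $O(\log^{k-1}N)$ shapes. Order them by nonincreasing rate, and let $Q_\sigma$ be the set of tuples whose first witnessing shape is $\sigma$.

For each $\sigma$ and each of $K$ repetitions, draw independent uniform maps $h_j:V\to\{1,\dots,s_j\}$ for $j\ne i$. A tuple *passes* if $h_j(t_j)=h_j(t_i)$ for all $j\ne i$. Each passing tuple of $Q_\sigma$ gains weight $1/(Kp_\sigma)$.

To find these tuples, list the passing tuples of every key whose shape is $\sigma$ or earlier, and discard those listed by an earlier shape. For one key, bucket each $X_b^j$ by $h_j$ and output a product of buckets for each hub value. The key's own rate is at least $p_\sigma$, so the expected output is
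$$p_\sigma\prod_j|X_b^j|\le2^{k-1}\max_j|X_b^j| .$$
Each shape and repetition thus takes expected time $O(N\log N)$.

*A bound for one box.* On a box $Y_1\times\dots\times Y_q$, write an additive function as $\phi(y)=\gamma+\sum_j\phi_j(y_j)$, where each $\phi_j$ has mean zero. The mean of $\phi^2$ is $\gamma^2+\sum_j\mathbf E\phi_j^2$, and $\phi_j(y_j)^2\le|Y_j|\,\mathbf E\phi_j^2$. By Cauchy–Schwarz,
$$\phi(y)^2\le\frac{(q+1)\max_j|Y_j|}{\prod_j|Y_j|}\sum_{y'}\phi(y')^2.\tag{6}$$

*Stage 1: the non-hub values.* We use an induction in the style of Kim and Vu [13]. Fix $\sigma$, a repetition, a hub value $u$, and colors $c_j\in\{1,\dots,s_j\}$. For disjoint sets $I,J$ of non-hub coordinates and an assignment $y$ to $J$, define
$$Z(I,J,y)=\Bigl(\prod_{j\in I\cup J}s_j\Bigr)\sum\bigl\{M_t:\ t\in Q_\sigma,\ t_i=u,\ t_J=y,\ h_j(t_j)=c_j\text{ for all }j\in I\bigr\}.$$
We claim that, w.h.p., all these matrices have norm $O(\log^{|I|}N)$.

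Suppose $I=\emptyset$. For each tuple $t$ in the sum, choose a witness of shape $\sigma$. Take the sub-box in which the coordinates $J\cup\{i\}$ range over that key's sides and the others keep their values in $t$. The hub side is a largest one, so (6) shows that $(\prod_{j\in J}s_j)M_t$ is at most $k+1$ times the sum of $M_{t'}$ over this sub-box. Different tuples in the sum differ in a fixed coordinate, so their sub-boxes are disjoint subsets of $Q$. Hence $\|Z(\emptyset,J,y)\|\le k+1$.

Now let $j\in I$. Then
$$Z(I,J,y)=\sum_{a:\,h_j(a)=c_j}Z(I\setminus\{j\},\,J\cup\{j\},\,(y,a)).$$
Given the maps indexed by $I\setminus\{j\}$, this is a sum of independent terms, one for each value $a$, with total expectation $Z(I\setminus\{j\},J,y)$. By induction, the terms and the expectation have norm $O(\log^{|I|-1}N)$. Theorem 2.1(a) and a union bound over $N^{O(k)}$ choices prove the claim.

*Stage 2: the hub values.* Fix the hashes of the non-hub values so that the claim holds. The contributions of the triples (shape, repetition, hub value) are now independent. Each is $K^{-1}$ times a matrix $Z$ with $I$ the set of all non-hub coordinates and uniformly random colors, so its norm is $O(\log^{k-1}N)/K$. Every tuple of $Q_\sigma$ still passes with probability exactly $p_\sigma$, so the total expectation is the identity. Theorem 2.1(b) with $K=\Theta(\epsilon^{-2}\log^kN)$ completes the proof. ∎

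## 6. CONCLUSIONS

Additive composition of hash values was proposed as a way to count the distinct pairs in a join. We have shown that it yields a spectral sparsifier of the whole result in near-linear time. The sparsifier can be maintained in polylogarithmic time per update for symmetric self-joins and over sliding windows.

Two questions remain open. The first is whether a sparsifier made of result pairs can be found in near-linear time for a chain of three or more relations; Theorem 4.6 rules out only fast maintenance. The second is whether our update bounds can be achieved when the stream reacts to the sample.

## APPENDIX

## A. LOWER-BOUND PROOFS

**Part (a).** We reduce from INDEX on $m^2$ bits, whose randomized one-way communication complexity is $\Omega(m^2)$ [14]. Alice encodes her bits as a relation between $m$ values and $m$ keys. She runs the algorithm and sends its memory to Bob.

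To learn whether $(a,b)$ is present, Bob adds $10m$ fresh values to key $b$ and asks for the degree of $a$. It is at least $10m$ if the tuple is present, and less than $m$ otherwise. An estimate within $1\pm1/2$ separates the two cases, and $N=\Theta(m^2)$.

**Part (b).** Take one key with disjoint sides of sizes $s-1$ and $m$, and add a fresh value $a$ to the first side. In a $1/2$-sparsifier, $a$ now has weighted degree at least $m/2$. Each of its neighbors has weighted degree at most $3s/2$, which also bounds the weight of every edge at $a$. Hence at least $m/(3s)$ edges at $a$ must be created.

**Part (c).** Take two disjoint stars with $m$ vertices each, and insert an edge between their centers. The cube changes from two cliques into one. The cut between the stars grows from $0$ to $m^2$, while all degrees stay below $2m$. A $1/2$-sparsifier must place weight at least $m^2/2$ across this cut using edges of weight at most $3m$. It therefore gains at least $m/6$ edges.

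The OMv conjecture states that, for every $\gamma>0$, no bounded-error algorithm multiplies an $m\times m$ Boolean matrix $P$ by $m$ vectors, presented one at a time, in total time $O(m^{3-\gamma})$. Given $P$, create vertices $u_i$ and $w_j$, adjacent when $P_{ij}=1$. Add a vertex $v$ with $10m$ private leaves. For each vector $x$, make $v$ adjacent to exactly those $w_j$ with $x_j=1$, and query every $u_i$.

The leaves are within distance three of $u_i$ exactly when $(Px)_i=1$. The neighborhood size is at least $10m$ in that case and at most $2m+1\le3m$ otherwise, so the estimates determine $Px$. The reduction uses $O(m^2)$ operations on $O(m)$ vertices. Time $O(m^{1-\gamma})$ per operation would therefore contradict the conjecture. ∎
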